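# THE PRICE OF A FROZEN COUPLING IN MOMENT-INFORMED FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggregate measurements taken between two population snapshots help to determine how the population evolved. Generalized Moment-Informed Flow Matching (GMI-FM) pairs the endpoints by optimal transport, freezes this coupling, and then bends the paths to fit the measurements. We ask how much kinetic action is lost by choosing the coupling before reading the measurements, and whether optimal transport is the right choice. With $K$ observation times, we prove that freezing an optimal-transport coupling multiplies the least admissible action by at most $4K+1$, and that this constant is sharp. We then introduce a hedged coupling, defined by a convex problem that involves only the endpoints and the observation times. Its factor is $2K+1$, the best possible for a coupling chosen without the measurements. For polynomial moments there is a threshold. Up to degree three, optimal transport loses a factor of at most $5$, a sharp constant independent of $K$ and of the dimension. At degree four, linear growth in $K$ is unavoidable. Finally, for moment-constrained Schrödinger bridges with equally spaced observations, freezing the entropic coupling costs a factor below $4K+3$ in relative entropy at every noise level.

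## 1 INTRODUCTION

When measurement destroys the individuals being measured, the dynamics of a population must be inferred from unpaired snapshots. A common principle is to prefer the evolution of least kinetic action, which leads to optimal transport (OT) between the snapshots (Schiebinger et al., 2019; Tong et al., 2023). Bulk measurements at intermediate times add constraints of the form $\mathbb E[f_k(X_{\tau_k})]=a_k$.

GMI-FM (Anonymous, 2026) incorporates such constraints without simulating trajectories. It fixes a coupling of the endpoints and learns an interpolant that meets the constraints with the least deviation from straight-line motion. Its authors compare this interpolant with the moment-constrained Schrödinger bridge, assuming that the fixed coupling is the bridge's own. In practice they use the OT or entropic coupling of the endpoints, which ignores the measurements. For a mean constraint, they show that the entropic coupling is the correct one. For other constraints, their analysis isolates a coupling error and leaves it unestimated.

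This error can be substantial, because an aggregate measurement can reveal which individuals went where. If a ring of clusters has turned by half a spacing, one number measured midway can decide the direction of the turn. An interpolant frozen to the other direction must make its particles cross between clusters.

We ask how large the resulting loss can be and which coupling makes it smallest. Table 1 collects the answers. Our contributions are as follows:

1. We determine the exact worst-case loss of the OT coupling, $4K+1$.
2. We construct a coupling with worst-case loss $2K+1$ and prove that it is minimax among couplings chosen without the measurements.
3. We show that the loss for polynomial moments is bounded in $K$ exactly when the degree is at most three. The sharp constant for OT is then $5$.
4. We give a dimension-free bound on the coupling error for Schrödinger bridges at every noise level.

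**Table 1:** Worst-case ratio of frozen to free action, for $K$ equally spaced times and dimension $d\ge2$. The second and third rows are suprema over $K$.

| Observation functions | OT coupling | Best coupling chosen without the measurements |
|---|---|---|
| Affine | $1$ | $1$ |
| Degree $\le3$, Gaussian endpoints | $5$ | $2$ |
| Degree $\le3$ | $5$ | between $2$ and $5$ |
| Degree $4$ | order $K$ | order $K$ |
| Arbitrary | $4K+1$ | $2K+1$ |

## 2 PRELIMINARIES AND SETTING

**Admissible laws.** Let $p_0,p_1$ be laws on $\mathbb R^d$ with finite second moments, and let $\Pi$ be the set of their couplings. We denote couplings by $\gamma$, reserving $\pi$ for the number, and put $D(\gamma)^2=\int|y-x|^2\,d\gamma$. An OT coupling $\gamma_{\rm OT}$ is any minimiser of $D$, and $W_2=D(\gamma_{\rm OT})$. For random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$.

Fix $K\ge1$ and $0=\tau_0<\tau_1<\dots<\tau_{K+1}=1$. Write $n=K+1$ and $h_j=\tau_{j+1}-\tau_j$. Given Borel functions $f_k:\mathbb R^d\to\mathbb R^{d_k}$ and targets $a_k$, the admissible path laws are

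$$\mathcal C=\{P:\ P_0=p_0,\ P_1=p_1,\ \mathbb E_P f_k(X_{\tau_k})=a_k\ \text{ for } k=1,\dots,K\}.$$

The action is $\mathcal A(P)=\mathbb E_P\int_0^1|\dot X_t|^2dt$, also written $\mathcal A(X)$. We assume that some admissible law has finite action.

**GMI-FM.** Stage A draws $(X_0,X_1)\sim\gamma$. It then minimises

$$R_{\rm lin}(I)=\alpha\,\mathbb E\int_0^1|\partial_tI(t,X_0,X_1)-(X_1-X_0)|^2dt,\qquad\alpha>0,$$

over endpoint-preserving interpolants $I$ whose path law $P^I$ lies in $\mathcal C$. Expanding the square gives

$$\mathcal A(P^I)=D(\gamma)^2+R_{\rm lin}(I)/\alpha. \tag{1}$$

Stage A therefore minimises action at a fixed coupling. Stage B regresses a velocity field on $\dot I_t$ (Lipman et al., 2022). Earlier work is discussed in Appendix B.

## 3 FREEZING THE ENDPOINT COUPLING

We first define the loss due to freezing. We then treat arbitrary observations, polynomial observations and positive noise in turn.

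### 3.1 Frozen and free action

**Definition 1 (Frozen and free action).** For $\gamma\in\Pi$, let

$$V(\gamma)=\inf\{\mathcal A(P):P\in\mathcal C,\ P_{0,1}=\gamma\},\qquad V^\star=\inf_{P\in\mathcal C}\mathcal A(P).$$

This definition allows paths to be random given their endpoints. For a coupling without atoms, that freedom changes nothing.

**Proposition 1 (Deterministic interpolants suffice).** *If $\gamma$ has no atoms, the infimum of $R_{\rm lin}$ over measurable admissible interpolants equals $\alpha\,(V(\gamma)-D(\gamma)^2)$.*

The proof is in Appendix C.1. The gap $V(\gamma)-V^\star$ also has a meaning in Stage B. With $u_t(x)=\mathbb E[\dot I_t\mid I_t=x]$,

$$\mathcal A(P^I)-V^\star=\int_0^1\|\dot I_t-u_t(I_t)\|^2dt+\Big(\int_0^1\|u_t(I_t)\|^2dt-V^\star\Big).$$

The first term is the irreducible regression loss. The second is the excess energy of the ideal learned field. It is nonnegative because the superposition principle gives a path law with the same marginals and velocity $u$ (Ambrosio et al., 2008, Theorem 8.2.1). A bound on the gap thus controls both terms at a Stage-A optimum.

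### 3.2 The optimal-transport coupling

**Theorem 1 (Price of optimal transport).**

*(i) For arbitrary endpoints, times and observations, every $\gamma\in\Pi$ satisfies*

$$V(\gamma)\le D(\gamma)^2+K\big(D(\gamma)+\sqrt{V^\star}\big)^2.$$

*In particular, $V(\gamma_{\rm OT})\le(4K+1)V^\star$.*

*(ii) For every $K$ and $\delta>0$, some instance in $\mathbb R^2$ with equally spaced times has $V(\gamma_{\rm OT})>(4K+1-\delta)V^\star$. Its endpoints are Gaussian mixtures, so $\gamma_{\rm OT}$ is unique, and each $f_k$ is scalar, smooth and bounded.*

For the upper bound, a particle follows one copy of a nearly optimal path and switches to a second copy between two observations. The proofs are in Appendices C.2 and D.

### 3.3 A hedged coupling

An OT coupling may commit to one of several nearly equivalent directions of motion. We discourage this by penalising the part of the displacement that can be predicted from either endpoint. For $(X_0,X_1)\sim\gamma$, let

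$$m_0^\gamma(x)=\mathbb E[X_1-X_0\mid X_0=x],\qquad m_1^\gamma(y)=\mathbb E[X_1-X_0\mid X_1=y].$$

**Definition 2 (Hedged coupling).** Put $\beta_0=\sum_{k=1}^K\tau_k$ and $\beta_1=K-\beta_0$. A hedged coupling $\gamma_{\rm H}$ is a minimiser over $\Pi$ of

$$\boxed{\ \Phi(\gamma)=(K+1)D(\gamma)^2+\beta_0\|m_0^\gamma\|_{L^2(p_0)}^2+\beta_1\|m_1^\gamma\|_{L^2(p_1)}^2.\ }$$

The maps $\gamma\mapsto m_0^\gamma,m_1^\gamma$ are affine on $\Pi$, so $\Phi$ is convex. For empirical endpoints, this is a convex quadratic programme on the transport polytope. It involves neither $f_k$ nor $a_k$, and its solution can replace the OT coupling in both training stages.

**Theorem 2 (Hedging is minimax).**

*(i) Hedged couplings exist. Each satisfies $D(\gamma_{\rm H})^2\le\frac32W_2^2$ and, simultaneously for all observation functions and targets,*

$$V(\gamma_{\rm H})\le(2K+1)V^\star.$$

*(ii) Fix $K$, equally spaced times and $\delta>0$. There are Gaussian-mixture endpoints in $\mathbb R^2$ and two sets of smooth bounded scalar observations such that every $\gamma\in\Pi$ has $V(\gamma)>(2K+1-\delta)V^\star$ for at least one of the two sets.*

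Hedging therefore halves the worst-case excess action. The proofs are in Appendices C.3 and D.

### 3.4 Polynomial moments

The preceding lower bounds use observations that confine particles to separated clusters. Moments of low degree cannot do this, and the pairing can then be changed gradually.

**Theorem 3 (The degree threshold).**

*(i) If every $f_k$ is affine, or if $d=1$, then $V(\gamma_{\rm OT})=V^\star$.*

*(ii) If every $f_k$ is a polynomial map of degree at most three, then every $\gamma\in\Pi$ satisfies*

$$V(\gamma)\le5V^\star+\pi\big(D(\gamma)^2-W_2^2\big).$$

*In particular, $V(\gamma_{\rm OT})\le5V^\star$. No smaller constant works for all $K$, even for second moments and nondegenerate Gaussian endpoints in $\mathbb R^2$.*

*(iii) There are endpoints in $\mathbb R^2$ with the following property. For $K$ equally spaced times and every $\gamma\in\Pi$, some scalar observations of degree four give $V(\gamma)\ge\frac{K+3}{2}V^\star>0$.*

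Part (i) is elementary and is included for comparison. For Gaussian endpoints, we can also identify the minimax coupling.

**Proposition 2 (Gaussian endpoints).** *Let $p_e=\mathcal N(\mu_e,\Sigma_e)$ with $\Sigma_e\succeq0$ for $e=0,1$. Let $\gamma$ be the law of $(\mu_0+\Sigma_0^{1/2}\xi,\ \mu_1+\Sigma_1^{1/2}\xi)$, where $\xi\sim\mathcal N(0,I_d)$. Then $V(\gamma)\le2V^\star$ for all observations of degree at most three. No coupling chosen from the endpoints and times alone has a smaller constant for all $K$ and all Gaussian endpoints.*

Theorem 3(iii) is proved in Appendix D.1 and the remaining statements in Appendix E.

### 3.5 Schrödinger bridges

Let $R$ be the law of $X_0+\sigma W$, where $X_0\sim p_0$, $\sigma>0$ and $W$ is an independent Brownian motion. Assume that $P^\star$ minimises $\mathrm{KL}(\cdot\|R)$ over $\mathcal C$ with finite value. Let $\gamma_\sigma$ be the entropic coupling, that is, the endpoint law of the bridge with endpoint constraints only.

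**Theorem 4 (Price of the entropic coupling).** *There is $Q\in\mathcal C$ with $Q_{0,1}=\gamma_\sigma$ and*

$$\mathrm{KL}(Q\|R)\le C\,\mathrm{KL}(P^\star\|R),\qquad C=\frac{2}{1-\sqrt{\tau_K}}.$$

*Consequently,*

$$\mathrm{KL}(\gamma_\sigma\|P^\star_{0,1})\le(C-1)\,\mathrm{KL}(P^\star\|R). \tag{2}$$

*For equally spaced times, $C<4K+3$, and the first assertion fails in general with any constant below $4K+1$.*

The left side of (2) is the coupling term in Eq. (45) of Anonymous (2026), evaluated at the entropic coupling. The proof is in Appendix F.

## 4 A WORKED EXAMPLE

Place $N$ equal masses at unit spacing on a circle of circumference $N$. The true dynamics turn the ring by $-1/2$. At $\tau_1=1/2$, we observe the mean of a nonnegative function that vanishes exactly at the true positions. Turning by $+1/2$ is also an OT coupling, and an arbitrarily small perturbation makes it the only one.

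The equal mixture of the two turns is a hedged coupling. Indeed, it has $m_0(x)=-\kappa x$ and $m_1(y)=\kappa y$ with $\kappa=1-\cos(\pi/N)$. Since $|x|=|y|$, the linearisation of $\Phi$ at this mixture is $(K+1+K\kappa)D(\cdot)^2$ plus a constant, and the mixture minimises it.

Table 2 gives the limits as $N\to\infty$ for rotation-invariant minimisers. By symmetry, the squared Wasserstein error of a marginal is its mean squared distance to the nearest true particle.

**Table 2:** The rotating ring. Offsets are measured along the circle at $t=0,\frac12,1$. The error is squared and averaged over $t=\frac14,\frac34$.

| Method | Offsets | Action | Error |
|---|---|---|---|
| Straight paths, OT coupling, no constraint | $(0,\frac14,\frac12)$ | $1/4$ | $1/16$ |
| Frozen OT coupling | $(0,-\frac14,\frac12)$ or $(0,\frac34,\frac12)$ | $5/4$ | $1/8$ |
| Frozen hedged coupling | half as above, half as below | $3/4$ | $1/16$ |
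| Free coupling | $(0,-\frac14,-\frac12)$ | $1/4$ | $0$ |

**Results.** With a free coupling, one scalar measurement recovers the evolution. With the frozen OT coupling, the same correct measurement doubles the squared error at the two unobserved times, compared with ignoring it. The action ratios $5$ and $3$ are those of Theorems 1 and 2 at $K=1$.

## 5 CONCLUSION

We determined the worst-case cost of pairing endpoints before reading intermediate measurements. For moments up to degree three, optimal transport is within a universal factor of the best pairing. For general observables, the loss grows linearly with the number of observation times, and a convex hedging penalty attains the best possible constant. Appendix A describes what remains open.

## A DISCUSSION

**Full snapshots.** The constructions behind the upper bounds in Theorems 1, 2 and 4 preserve the entire marginal at each $\tau_k$. These bounds therefore also hold, over path laws, when intermediate distributions are prescribed.

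**Limitations.** Our results concern infima over all interpolants with the Euclidean prior. They do not cover neural approximation, optimisation error or data-dependent metrics. If the coupling has atoms, reaching $V(\gamma)$ may require an auxiliary noise input. The hedged coupling is optimal in the worst case, but OT can be better on a given instance, and we report no numerical experiments.

Three constants remain undetermined:

- the best constant in Theorem 4, which lies between $4K+1$ and $4K+3$ for equally spaced times;
- the minimax constant for degree at most three and general endpoints, which lies between $2$ and $5$;
- the constant in Theorem 3(ii) at a fixed value of $K$.

## B RELATED WORK

**Interpolants on a fixed coupling.** Kapuśniak et al. (2024), Kviman et al. (2026) and Anonymous (2026) learn nonlinear paths between pre-paired endpoints. Kansal et al. (2026) incorporate intermediate marginals through transport potentials, while Liu et al. (2024) update the coupling during training. We know of no earlier worst-case bound on the loss from fixing the coupling under moment constraints.

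**Prescribed couplings and holonomy.** Minimising action with prescribed marginals and a prescribed endpoint coupling is the problem of Brenier (1989). Arnaudon et al. (2020) give its entropic version, and Pass and Vargas-Jiménez (2020) study related cyclic costs. Abdelgalil and Georgiou (2024) show how successive optimal maps can permute particles, including a two-particle exchange. They also develop the sub-Riemannian geometry of this effect for Gaussian laws. Theorem 3(ii) bounds the cost of undoing such a rearrangement, for arbitrary endpoints and nonlinear paths.

**Simultaneous couplings.** Li and Anantharam (2019) show that no joint coupling of all planar laws is within a constant factor of pairwise optimal. Von Lindheim (2022) bounds the error of gluing transport plans for the barycentre cost. His lower bound uses points on a circle, and he obtains a better guarantee by randomising the reference measure. Our ring example and our use of mixing are in the same spirit. In our problem, one edge of a cycle must be fixed before the remaining marginals are known.

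**Tools.** The penalties in $\Phi$ are the barycentric costs of Gozlan et al. (2017). Proposition 1 is a purification argument in the manner of Dvoretzky et al. (1951). Escape of mass under moment constraints, used in Lemma 5, appears in Alfonsi et al. (2021). The upper bound in Proposition 2 applies the inequality of Araki and Yamagami (1981). Theorem 4 uses the drift method of Föllmer (1985) and Lehec (2013), and its main estimate is a path-space counterpart of reverse hypercontractivity (Borell, 1982).

## C UPPER BOUNDS FOR ARBITRARY OBSERVATIONS

The constraints depend only on the positions at the times $\tau_k$. Linear interpolation between these positions does not increase action. We may therefore take every admissible process $X$ to be piecewise linear. We write

$$l_j=\|X_{\tau_{j+1}}-X_{\tau_j}\|,\qquad L=\sum_{j=0}^Kl_j,\qquad S=\mathcal A(X)=\sum_{j=0}^K\frac{l_j^2}{h_j}.$$

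Then $W_2\le\|X_1-X_0\|\le L\le\sqrt S$.

### C.1 Proof of Proposition 1

For an endpoint pair $z$ and intermediate positions $y=(y_1,\dots,y_K)$, let $g(z,y)$ list the action of the polygonal path and the values $f_k(y_k)$. Let $\mathcal R$ be the set of vectors $\int g(z,y(z))\,d\gamma$, taken over measurable maps $y(\cdot)$ with integrable integrand.

The set $\mathcal R$ is convex. Given two such maps $y,y'$, apply Lyapunov's convexity theorem to the atomless vector measure $E\mapsto\int_E[g(z,y(z))-g(z,y'(z))]\,d\gamma$. Any convex combination is then realised by using $y$ on a suitable set $E$ and $y'$ elsewhere.

Any admissible process with coupling $\gamma$ has a representation $y(z,U)$, with $U$ uniform and independent of $z$. If its action is finite, Fubini's theorem shows that its vector of action and moments is the mean of an $\mathcal R$-valued random vector. In finite dimensions, such a mean lies in the convex set $\mathcal R$. A deterministic interpolant therefore has the same action and moments, and (1) completes the proof. □

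### C.2 Switching between two copies

Fix $\gamma\in\Pi$ and an admissible process of finite action. Draw $(X_0,X_1')\sim\gamma$. Given this pair, draw $X$ from the conditional law of the process given its starting point. Independently, draw $X'$ from its conditional law given its terminal point. Both $X$ and $X'$ have the original path law. Put

$$w=X_1'-X_0,\qquad A_j=X_{\tau_j}-X_0,\qquad B_j=X_1'-X'_{\tau_{j+1}}.$$

**Lemma 1 (Switching).** *We have $\|A_j+B_j\|\le L-l_j$ and*

$$V(\gamma)-S\le\min_j\frac{\|w-A_j-B_j\|^2-l_j^2}{h_j}\le\sum_{j=0}^K\big(\|w-A_j-B_j\|^2-l_j^2\big). \tag{3}$$

*Proof.* The first claim is the triangle inequality. Now follow $X$ up to $\tau_j$, follow $X'$ from $\tau_{j+1}$ on, and join the two pieces linearly. This process has coupling $\gamma$ and the original marginal at every $\tau_k$. Its $j$th increment is $w-A_j-B_j$, and the other increments keep their laws. This proves the first inequality in (3). The second bounds the minimum by the average with weights $h_j$. □

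*Proof of Theorem 1(i).* Write $D=D(\gamma)=\|w\|$. By Lemma 1,

$$V(\gamma)\le S+\sum_j\big[(D+L-l_j)^2-l_j^2\big]=S+K(D+L)^2+D^2-L^2.$$

The right side is nondecreasing in $L$, so it is at most $D^2+K(D+\sqrt S)^2$. Let $S\downarrow V^\star$. For an OT coupling, use $D^2\le V^\star$. □

### C.3 Proof of Theorem 2(i)

**Existence.** The set $\Pi$ is weakly compact, and $D^2$ is continuous on it. The norm $\|m_0^\gamma\|$ is the supremum of $\int\psi(x)\cdot(y-x)\,d\gamma$ over bounded continuous $\psi$ with $\|\psi\|_{L^2(p_0)}\le1$. Each of these functionals is continuous on $\Pi$, so the norm is lower semicontinuous. The same holds for $m_1^\gamma$. Hence $\Phi$ has a minimiser.

**Optimality condition.** Write $D,m_0,m_1$ for the quantities associated with $\gamma_{\rm H}$. Differentiating $\Phi$ towards any $\rho\in\Pi$ gives

$$nD^2-2\sum_{e=0,1}\beta_e\langle m_e,m_e^\rho\rangle\le nD(\rho)^2-2\sum_{e=0,1}\beta_e\|m_e\|^2. \tag{4}$$

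For $\rho=\gamma_{\rm OT}$ we have $\|m_e^\rho\|\le W_2$. Therefore

$$n(D^2-W_2^2)\le2\sum_e\beta_e\big(\|m_e\|W_2-\|m_e\|^2\big)\le KW_2^2/2,$$

which gives $D^2\le\frac32W_2^2$.

**The switching cost.** Apply Lemma 1 with $\gamma=\gamma_{\rm H}$. Since $\sum_j[(L-l_j)^2-l_j^2]=(K-1)L^2$, expanding (3) gives

$$V(\gamma_{\rm H})-S\le nD^2-2\sum_j\langle w,A_j+B_j\rangle+(K-1)S. \tag{5}$$

Let $\rho=\mathrm{Law}(X_0,X_1)$ and $u=X_1-X_0$. Define

$$T=\sum_{k=1}^K(X_{\tau_k}-X_0-\tau_ku),$$

and define $u',T'$ from $X'$ in the same way. Then $\sum_jA_j=\beta_0u+T$ and $\sum_jB_j=\beta_1u'-T'$. By construction, $\mathbb E[w\mid X]=m_0(X_0)$ and $\mathbb E[w\mid X']=m_1(X_1')$. As $X'$ has the law of $X$,

$$\sum_j\langle w,A_j+B_j\rangle=\sum_e\beta_e\langle m_e,m_e^\rho\rangle+\langle m_0(X_0)-m_1(X_1),T\rangle. \tag{6}$$

**The deviation from straight motion.** The process $X_t-X_0-tu$ vanishes at both ends and has action $S-\|u\|^2$. Cauchy–Schwarz on $[0,\tau]$ and $[\tau,1]$ gives

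$$\|X_\tau-X_0-\tau u\|^2\le\tau(1-\tau)(S-\|u\|^2).$$

Since $\sum_k\sqrt{\tau_k(1-\tau_k)}\le\sqrt{\beta_0\beta_1}$, it follows that $\|T\|^2\le\beta_0\beta_1(S-\|u\|^2)$.

Combining this with (4), (5) and (6),

$$\begin{aligned}
V(\gamma_{\rm H})-S&\le n\|u\|^2+\sum_e\big(2\|m_e\|\|T\|-2\beta_e\|m_e\|^2\big)+(K-1)S\\
&\le n\|u\|^2+\Big(\frac1{2\beta_0}+\frac1{2\beta_1}\Big)\|T\|^2+(K-1)S\\
&\le n\|u\|^2+\frac K2\big(S-\|u\|^2\big)+(K-1)S\ \le\ 2KS.
\end{aligned}$$

Let $S\downarrow V^\star$. □

## D LOWER BOUNDS FROM A ROTATING RING

### D.1 The discrete ring

Identify $\mathbb R^2$ with $\mathbb C$. For $N\ge2$, put

$$z(s)=\frac N{2\pi}e^{2\pi is/N},\qquad c(r)=|z(s+r)-z(s)|^2=\frac{N^2}{\pi^2}\sin^2\frac{\pi r}N.$$

The function $c$ is even and increasing on $[0,N/2]$, and $c(r)\to r^2$ as $N\to\infty$. Let $M$ be uniform on $\{1,\dots,N\}$. The laws $\gamma^\pm=\mathrm{Law}(z(M),z(M\pm\frac12))$ have the same marginals, which we take as $p_0,p_1$. Both are OT couplings, and their supports are disjoint.

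Choose $l_0,\dots,l_K\ge0$ with sum $1/2$, and let $s_k=\sum_{j<k}l_j$. Define

$$q_k^\pm(x)=|x^N-z(\pm s_k)^N|^2,\qquad f_k^\pm=\frac{q_k^\pm}{1+q_k^\pm},\qquad a_k=0.$$

Each $f_k^\pm$ is smooth, bounded and Lipschitz. It vanishes exactly on $z(\pm s_k+\mathbb Z)$. Subscripts $\pm$ will refer to these two sets of observations.

**Lemma 2 (Cost of the wrong turn).** *Let $S_N=\sum_jc(l_j)/h_j$ and $G_N=\min_j[c(1-l_j)-c(l_j)]/h_j$. Then $V_\pm^\star=S_N$ and*

$$V_\pm(\gamma)\ge S_N+G_N\big(1-\gamma(\operatorname{supp}\gamma^\pm)\big).$$

*Proof.* Almost surely, the $j$th step of an admissible path leads from some $z(s)$ to $z(s+r)$, where $r\in\pm l_j+\mathbb Z$ and $|r|\le N/2$. Either $r=\pm l_j$, with the sign of the instance, or $|r|\ge1-l_j\ge l_j$. If the first alternative holds at every step, the endpoints lie in $\operatorname{supp}\gamma^\pm$. Thus every path has action at least $S_N$, and paths with other endpoints have action at least $S_N+G_N$. The polygonal process $X^\pm_{\tau_k}=z(M\pm s_k)$ attains $S_N$. □

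In particular,

$$V_-(\gamma^+)\ge S_N+G_N,\qquad\max_\pm V_\pm(\gamma)\ge S_N+G_N/2\quad\text{for every }\gamma\in\Pi. \tag{7}$$

From now on, take $h_j=1/n$ and $l_j=1/(2n)$. Then $S_N\to1/4$ and $G_N\to K$. The ratios of the bounds in (7) to $S_N$ tend to $4K+1$ and $2K+1$.

*Proof of Theorem 3(iii).* Take $N=2$ and observe the quartic polynomials $q_k^\pm$ with target zero. They define the same admissible sets as $f_k^\pm$. Since $n\ge2$,

$$\frac{G_2}{S_2}=\frac{\cos(\pi/2n)}{n\sin^2(\pi/4n)}\ge\frac{16n\cos(\pi/4)}{\pi^2}\ge n.$$

The second bound in (7) gives the ratio $1+n/2=(K+3)/2$. □

### D.2 Smooth endpoints

**Lemma 3 (Stability).** *Let the $f_k$ be bounded and continuous. Suppose that the endpoint laws of processes $Z^m$ converge weakly to $\gamma\in\Pi$, and that $\mathbb Ef_k(Z^m_{\tau_k})\to a_k$. Then $\liminf_m\mathcal A(Z^m)\ge V(\gamma)$.*

*Proof.* Along a subsequence of bounded action, the laws of $(Z^m_{\tau_k})_{k=0}^n$ are tight. Every weak limit is admissible and has coupling $\gamma$. The polygonal action is a nonnegative continuous function of these positions, so its expectation is lower semicontinuous. □

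*Proof of Theorem 2(ii).* Fix $N$ with $1+G_N/(2S_N)>2K+1-\delta$. Use the endpoints and targets generated by $X_t^\pm+\varepsilon\xi$, where $\xi$ is an independent standard Gaussian vector. The two instances share their endpoints, and each has free action at most $S_N$.

Suppose that, along a sequence $\varepsilon\to0$, some coupling has ratio at most $2K+1-\delta$ in both instances. By Lemma 3, a weak limit $\gamma$ satisfies $V_\pm(\gamma)\le(2K+1-\delta)S_N$ for both signs. This contradicts (7). □

*Proof of Theorem 1(ii).* For small $\eta>0$, let $X^\eta$ be $X^-$ with its final position moved to $z(M-\frac12-\eta)$. Each starting point now has a unique nearest terminal point. The unique OT coupling is therefore

$$\gamma^\eta=\mathrm{Law}\big(z(M),z(M+\tfrac12-\eta)\big).$$

Use the functions $f_k^-$, with the endpoints and targets generated by $X_t^\eta+\varepsilon\xi$. The free action is at most $\mathcal A(X^\eta)$, which tends to $S_N$ as $\eta\to0$. The OT coupling has cost at most $c(\frac12-\eta)$, so it converges to $\gamma^\eta$ as $\varepsilon\to0$.

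Along a diagonal sequence, the OT couplings converge to $\gamma^+$ and the targets converge to zero. By Lemma 3 and (7), the lower limit of the ratio is at least $1+G_N/S_N$. Take $N$ large. □

**Remark (Unequal spacing).** On any grid, the exact worst-case factor for OT couplings is

$$1+\max_{l\ge0,\ \sum_jl_j=1/2}\ \frac{\min_j\,(1-2l_j)/h_j}{\sum_jl_j^2/h_j}.$$

The upper bound follows from the first inequality in (3), using $D\le L$ and rescaling to $L=1/2$. The lower bound follows from Lemma 2 as $N\to\infty$.

## E POLYNOMIAL OBSERVATIONS

Write $\mu_t=\mathbb EX_t$ and $\tilde X_t=X_t-\mu_t$, so that $\mathcal A(X)=\mathcal A(\mu)+\mathcal A(\tilde X)$.

*Proof of Theorem 3(i).* Let $X$ be admissible and $(Y_0,Y_1)\sim\gamma_{\rm OT}$. For affine observations, the process $\mu_t+(1-t)\tilde Y_0+t\tilde Y_1$ is admissible. Its centred action is $\|\tilde Y_1-\tilde Y_0\|^2\le\|\tilde X_1-\tilde X_0\|^2\le\mathcal A(\tilde X)$.

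For $d=1$, couple all the marginals of $X$ at the times $\tau_k$ through their quantile functions. This minimises every increment and yields the unique OT coupling of the endpoints. □

### E.1 A scalar inequality

**Lemma 4 (Cost of a phase rotation).** *For each $\theta\in[-\pi,\pi]$, there is a random variable $\varphi$ with at most two values, both in $\theta+2\pi\mathbb Z$, such that every $x\in H^1([0,1];\mathbb C)$ satisfies*

$$\mathbb E\int_0^1|\dot x-i\varphi x|^2dt\le5\int_0^1|\dot x|^2dt+\pi\big(|e^{-i\theta}x_1-x_0|^2-|x_1-x_0|^2\big). \tag{8}$$

*Proof.* For $\theta=0$, take $\varphi=0$. By conjugation, we may assume $\theta>0$. Let $\varphi=\theta-2\pi$ with probability $\max\{0,(3\theta-2\pi)/(2\pi)\}$, and let $\varphi=\theta$ otherwise. Put $m=\mathbb E\varphi$ and define $\omega>0$ by $4\omega^2=\mathbb E\varphi^2+m^2/4$. Direct calculation gives

$$(m,\omega^2)=\begin{cases}(\theta,\ 5\theta^2/16),&\theta\le2\pi/3,\\(2\eta,\ \pi^2/4-\eta^2),&\eta:=\pi-\theta\le\pi/3.\end{cases}$$

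In both cases $\omega\le\pi/2$. With $w_t=e^{imt/4}x_t$,

$$5|\dot x|^2-\mathbb E|\dot x-i\varphi x|^2=4\big(|\dot w|^2-\omega^2|w|^2\big).$$

Since $\omega<\pi$, Wirtinger's inequality shows that the integral of the right side is minimised, for fixed endpoints, by the solution of $\ddot w=-\omega^2w$. With $g=\omega/\sin\omega$, this gives

$$\int_0^1\big(|\dot w|^2-\omega^2|w|^2\big)dt\ge g\big[(|w_0|^2+|w_1|^2)\cos\omega-2\operatorname{Re}(\bar w_0w_1)\big].$$

The right side of (8) minus its left side is therefore at least

$$4g\cos\omega\,(|x_0|^2+|x_1|^2)-2\operatorname{Re}(b\,\bar x_0x_1),\qquad b=4ge^{im/4}-\pi(1-e^{-i\theta}).$$

It suffices to prove $|b|\le4g\cos\omega$. Writing $s=\sin(\theta/2)$ and squaring, this is equivalent to

$$4\omega^2+\pi^2s^2\le4\pi gs\,\sin(\theta/2+m/4). \tag{9}$$

*Case $\theta\le2\pi/3$.* Put $r=\theta/(2s)$ and $y=1/\cos(\theta/4)$. Then

$$4\omega^2=5r^2s^2,\qquad\frac{\sin(3\theta/4)}s=\frac2y-\frac y2,\qquad y\le r\le\frac{2\pi}{3\sqrt3}<\frac\pi{\sqrt5}.$$

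Also $g\ge r$, because $\omega\ge\theta/2$. Hence (9) follows from

$$5r+\pi^2/r\le4\pi(2/y-y/2).$$

The left side decreases on $(0,\pi/\sqrt5]$, so it suffices to check this with $r$ replaced by $y$. The inequality becomes $(5+2\pi)y^2\le8\pi-\pi^2$. Since $y^2\le4/3$, the left side is below $15.1$, while the right side exceeds $15.2$.

*Case $\eta\le\pi/3$.* Here $\theta/2+m/4=\pi/2$, so (9) reads

$$(\pi s-2\omega)^2\le4\pi s\omega\,(1/\sin\omega-1).$$

Put $\zeta=\pi/2-\omega\ge0$. Then $\eta^2=\zeta(\pi-\zeta)$ and $s=\cos(\eta/2)$, so

$$0\le\pi(1-s)\le\pi\eta^2/8\le\pi^2\zeta/8\le2\zeta.$$

Thus $\pi s-2\omega=2\zeta-\pi(1-s)$ lies in $[0,2\zeta]$, and the left side is at most $4\zeta^2$. On the right, $1/\sin\omega-1=1/\cos\zeta-1\ge\zeta^2/2$, while $s\ge\sqrt3/2$ and $\omega>1$. The right side is therefore at least $\sqrt3\pi\zeta^2\ge4\zeta^2$. □

### E.2 Third moments have no cost

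**Lemma 5 (Adjusting cubic moments).** *Let $f$ be a polynomial map of degree at most three. Let $X,Z\in L^2$ have the same mean and covariance, and suppose that $f(X)$ is integrable. On an enlarged probability space, $Z$ is an $L^2$ limit of variables $Z'$ with $\mathbb Ef(Z')=\mathbb Ef(X)$.*

*Proof.* Both variables lie in the affine space determined by their mean and covariance. If this space is a point, there is nothing to prove. Otherwise, restrict to it and assume that the covariance is positive definite.

Let $f_3$ be the homogeneous cubic part of $f$, and let $\mathcal L$ be the span of its values. Since $f_3$ is odd and homogeneous, every element of $\mathcal L$ is a finite sum $\sum_if_3(v_i)$. Put $g(x)=(x,xx^\top,f_3(x))$, with second component in the symmetric matrices and third component in $\mathcal L$. It suffices to match $b=\mathbb Eg(X)$.

Given a bounded variable $Z^\circ$ and $t\in\mathcal L$, write $t-\mathbb Ef_3(Z^\circ)=\sum_if_3(v_i)$. On disjoint events of probability $\varepsilon^3$, independent of $Z^\circ$, replace $Z^\circ$ by the points $v_i/\varepsilon$. As $\varepsilon\to0$, the new variable tends to $Z^\circ$ in $L^2$, and its $f_3$-moment tends to $t$. Applying this to truncations of $Z$ gives bounded variables $Z^m\to Z$ in $L^2$ with $\mathbb Eg(Z^m)\to b$.

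Apply the same construction to Gaussian variables. It shows that the closed convex hull of the range of $g$ contains every $(\mu,B,t)$ with $B\succ\mu\mu^\top$ and $t\in\mathcal L$. Thus $b$ is interior to that closed hull. It is therefore interior to the convex hull of finitely many points $g(x_i)$.

Consequently, for large $m$ there are $\varepsilon_m\to0$ and laws $\nu_m$ on these points with $(1-\varepsilon_m)\mathbb Eg(Z^m)+\varepsilon_m\int g\,d\nu_m=b$. Replace $Z^m$ by a sample from $\nu_m$, independently and with probability $\varepsilon_m$. □

### E.3 Upper bounds in Theorem 3(ii) and Proposition 2

Let $X$ be admissible and piecewise linear. Polygonal action is continuous in $L^2$. By Lemma 5, applied at each $\tau_k$, it therefore suffices to construct a process with the required coupling and with the means and covariances of $X$.

**Theorem 3(ii).** Adjoin $Y$ with $(X_0,Y)\sim\gamma$. Let $H\subset L^2$ be the real span of the coordinates of $\tilde Y$ and of all the $\tilde X_{\tau_k}$. Since $X_1$ and $Y$ have the same covariance, some orthogonal map $U$ of $H$ satisfies $U\tilde X_1^a=\tilde Y^a$ for every coordinate $a$.

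Choose an orthonormal eigenbasis of $U$ in the complexification of $H$, with eigenvalues $e^{-i\theta_r}$. Write $v_r$ for the coordinates of $v$ in this basis. Let $\varphi_r$ be given by Lemma 4 for $\theta_r$, and define

$$O_tv=\Big(\sqrt{\Pr(\varphi_r=\lambda)}\ e^{-i\lambda t}\,v_r\Big)_{r,\lambda}.$$

Regard the target as a real Euclidean space. Each $O_t$ is then an isometric embedding of $H$, and $O_1=O_0U$. After adjoining finitely many independent standard Gaussians, choose a real linear isometry $J$ from the target into the centred $L^2$ variables such that $JO_0$ is the identity on $H$. Set

$$Z_t^a=\mu_t^a+JO_t\tilde X_t^a.$$

Then $Z_0=X_0$ and $Z_1=Y$. Moreover, $Z_t$ has the mean and covariance of $X_t$ for all $t$. Apply (8) to each function $t\mapsto(\tilde X_t^a)_r$ and sum over $a$ and $r$:

$$\mathcal A(\tilde Z)\le5\mathcal A(\tilde X)+\pi\big(\|\tilde Y-\tilde X_0\|^2-\|\tilde X_1-\tilde X_0\|^2\big).$$

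The bracket equals $D(\gamma)^2-\|X_1-X_0\|^2$, which is at most $D(\gamma)^2-W_2^2$. Add $\mathcal A(\mu)$ and let $\mathcal A(X)\downarrow V^\star$. □

**Proposition 2.** Araki and Yamagami (1981) prove that Hilbert–Schmidt operators satisfy

$$\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_{\rm HS}^2\le2\|A-B\|_{\rm HS}^2.$$

Apply this to the maps $v\mapsto v\cdot\tilde X_t$ from $\mathbb R^d$ to $L^2$. With $\Sigma_t=\mathrm{Cov}(X_t)$, it gives $\|\Sigma_t^{1/2}-\Sigma_s^{1/2}\|_{\rm HS}^2\le2\|\tilde X_t-\tilde X_s\|^2$. The polygonal process through $\mu_{\tau_k}+\Sigma_{\tau_k}^{1/2}\xi$ therefore has the stated coupling and action at most $2\mathcal A(X)$. □

### E.4 Sharpness of the constants 5 and 2

Let $e(t)=(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$. Take centred Gaussian endpoints with covariances $e(0)e(0)^\top$ and $e(1)e(1)^\top$. At equally spaced times, prescribe

$$\mathbb E[X_{\tau_k}X_{\tau_k}^\top]=e(\tau_k)e(\tau_k)^\top.$$

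Every admissible process has $X_{\tau_k}=\xi_ke(\tau_k)$ with $\|\xi_k\|=1$. With $c_n=\cos(\pi/2n)$, its polygonal action is

$$2n^2(1-c_n)+c_nE,\qquad E=n\sum_k\|\xi_{k+1}-\xi_k\|^2.$$

Thus $V^\star=2n^2(1-c_n)\to\pi^2/4$.

A coupling fixes the angle $\Theta$ between $\xi_0$ and $\xi_n$ in $L^2$. If $E\le\pi^2$, each chord $\|\xi_{k+1}-\xi_k\|$ is at most $\pi/\sqrt n$, so it equals its arc up to a factor $1-o(1)$. The arcs sum to at least $\Theta$. Cauchy–Schwarz then gives $E\ge(1-o(1))\Theta^2$, and this also holds if $E>\pi^2$. Uniformly in $\gamma$,

$$V(\gamma)/V^\star\ge1+4\Theta^2/\pi^2-o(1).$$

Replacing $e(t)$ by $e(-t)$ preserves the endpoint laws and changes $\Theta$ to $\pi-\Theta$. Every coupling therefore has ratio at least $2-o(1)$ in one of the two instances. This completes Proposition 2. All couplings of these endpoints are OT couplings, and $\xi_n=-\xi_0$ gives ratio at least $5-o(1)$.

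To obtain nondegenerate endpoints, fix $n$ and generate the data from $\xi\,e((1+\eta)t)+\varepsilon\xi'$. Here $\xi\in\mathbb R$ and $\xi'\in\mathbb R^2$ are independent standard Gaussians. At $\varepsilon=0$ and small $\eta>0$, the unique OT coupling reverses the sign of $\xi$, because $e(0)\cdot e(1+\eta)<0$. Along a diagonal sequence $\varepsilon,\eta\to0$, the OT couplings thus converge, with their second moments, to the coupling with $\Theta=\pi$. The upper limit of the free actions is at most $2n^2(1-c_n)$.

Finally, take near-minimisers of the frozen problems. The joint second-moment matrices of their positions are bounded. Any limit matrix is realised by a centred Gaussian process that is admissible for the limiting instance, has $\Theta=\pi$, and has the limiting action. The lower bound therefore passes to the perturbed instances. □

## F PROOF OF THEOREM 4

We use two standard facts (Föllmer, 1985; Lehec, 2013). Write $|||b|||^2=\mathbb E\int_0^1|b_t|^2dt$.

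- If $Z_t=Z_0+\int_0^tb_s\,ds+\sigma W_t$, where $Z_0\sim p_0$ and $(Z_0,b)$ is adapted to a filtration in which $W$ is Brownian, then $2\sigma^2\,\mathrm{KL}(\mathrm{Law}(Z)\|R)\le|||b|||^2$.
- Every finite-entropy law with initial marginal $p_0$ has such a representation with equality.

**Upper bound.** Represent $P^\star$ by $X$ with drift $u$, and the endpoint-only bridge by $Y$ with drift $v$. Then

$$|||v|||^2\le|||u|||^2=2\sigma^2\,\mathrm{KL}(P^\star\|R).$$

Realise both with the same initial point and Brownian motion, conditionally independently given these. In this Yamada–Watanabe construction, $W$ remains Brownian in the joint filtration (Karatzas and Shreve, 1991, Section 5.3.D).

Put $\tau=\tau_K$, $h=1-\tau$ and $\Delta=X_\tau-Y_\tau=\int_0^\tau(u_t-v_t)\,dt$. Define

$$Z_t=X_t\quad(t\le\tau),\qquad Z_t=Y_t+\frac{1-t}h\,\Delta\quad(t\ge\tau).$$

Its law $Q$ is admissible and has coupling $\gamma_\sigma$. Its drift is $u_t$ before $\tau$ and $v_t-\Delta/h$ afterwards.

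Let $v_-$ and $v_+$ be the norms of $v$ on $[0,\tau]$ and $[\tau,1]$. By the triangle and Cauchy–Schwarz inequalities, the new drift has norm on $[\tau,1]$ at most

$$v_++\sqrt{\tau/h}\,\big(v_-+|||u|||\big)\le\frac{|||v|||+\sqrt\tau\,|||u|||}{\sqrt h}\le\frac{1+\sqrt\tau}{\sqrt h}\,|||u|||.$$

Its total energy is therefore at most $\big(1+(1+\sqrt\tau)^2/h\big)|||u|||^2=C\,|||u|||^2$. This proves the first assertion.

Since $\mathcal C$ is convex, Csiszár (1975, Theorem 2.2) gives $\mathrm{KL}(Q\|P^\star)\le\mathrm{KL}(Q\|R)-\mathrm{KL}(P^\star\|R)$. Projecting onto the endpoints yields (2). For equally spaced times, $C=2n(1+\sqrt{1-1/n})<4n-1=4K+3$.

**Lower bound.** Use the functions $f_k^-$ of Appendix D, with the endpoints and targets generated by $X_t^\eta+\sigma W_t$. The constraints are weakly closed and admit a finite-entropy law, so $P^\star$ exists. It satisfies $2\sigma^2\,\mathrm{KL}(P^\star\|R)\le\mathcal A(X^\eta)$.

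Adding $\sigma W$ to straight paths with coupling $\gamma^\eta$ gives the same endpoint marginals. The endpoint-only bridge thus has drift energy at most $c(\frac12-\eta)$, and

$$D(\gamma_\sigma)\le\sqrt{c(\tfrac12-\eta)}+\sqrt2\,\sigma.$$

It follows that $\gamma_\sigma\to\gamma^\eta$ as $\sigma\to0$. Choose a diagonal sequence $\sigma,\eta\to0$ with $\gamma_\sigma\to\gamma^+$.

Any admissible finite-entropy law $Q$ with coupling $\gamma_\sigma$ is the law of $Z+\sigma W$ for a process $Z$ with $\mathcal A(Z)=2\sigma^2\,\mathrm{KL}(Q\|R)$. The endpoint laws of $Z$ converge to $\gamma^+$. Since the $f_k^-$ are Lipschitz, the moments of $Z$ converge to zero. Lemma 3 and (7) give

$$\liminf\frac{\mathrm{KL}(Q\|R)}{\mathrm{KL}(P^\star\|R)}\ge1+\frac{G_N}{S_N},$$

and the right side tends to $4K+1$ as $N\to\infty$. □
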